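# The Price of Incentives in Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much welfare a recommender loses because its users cannot be ordered to experiment. The benchmark is the exact Bayesian optimum of an unconstrained planner. The recommender commits to private recommendations, users are short-lived, and qualities and review scores are bounded. Suppose that users are identical and that there are finitely many independent products, each of which users can be persuaded to try. Then the total discounted loss is bounded by a constant that does not depend on the discount factor, and a simple modification of the Gittins index rule attains the bound. If information spills over across products and the best product is unique, the loss is at most logarithmic in the planner's own regret, and an example attains this order. In a one-product good-news model with heterogeneous costs, the loss is bounded when costs are observed. When they are private, we find the exact coefficient of the loss on the logarithm of the effective horizon.

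**Keywords:** recommender systems, experimentation, information design, Gittins index.
**JEL Codes:** C73, D82, D83.

## 1 Introduction

A platform that recommends films, restaurants or doctors learns only from the choices its users agree to make. Each user wants the best option for himself, while the platform would like some users to try options that look worse. Che and Hörner (2015, 2018) show that the platform can obtain such trials by "spamming," that is, by mixing unwarranted recommendations with warranted ones. In their model of one product and conclusive good news, it gives up on the product at the same belief as a planner who can dictate choices. It only reaches that belief more slowly.

That comparison is possible because both problems can be solved in closed form. With a catalog of products and noisy reviews, no general solution of the constrained problem is known. The literature has instead compared incentive-compatible policies with particular algorithms, or with the best growth rate of regret. This leaves open how far the second best lies from the first best.

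We call this distance, in total discounted welfare, the *price of incentives*. There is good reason to expect it to grow with patience. A more patient planner typically wants more experiments, without limit, whereas spam can be slipped in only at a limited rate.

Our main result is that it does not grow. Consider identical users and finitely many independent products, with bounded qualities and review scores. Assume the standard condition under which every product can be explored. Proposition 1 bounds the price of incentives uniformly in the discount factor, with no smoothness or parametric assumption on priors or reviews. The bound is the length of an initial warm-up phase, plus one period's payoff. Once the cold start has been overcome, the need to persuade users costs almost nothing, even though the planner's own regret may be arbitrarily large.

The policy is simple. It usually recommends the product with the highest Gittins index among those that currently look nearly best. With a small fixed probability, it spams on a product whose index is higher still. The key is that running experiments in the wrong order is almost free. Taking a product out of turn is costly only to the extent that some product ahead of it might keep its place for a long time. For a product that looks clearly inferior, the chance of this falls exponentially in its number of reviews, at a rate that does not depend on patience.

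We then locate the limits of the result. First, suppose that reviews of one product are informative about others and that the best product is unique. The price is then at most logarithmic in first-best regret, and an example shows that this order cannot be improved. It is again bounded when reviews are binary and the joint prior density is bounded above and away from zero (Proposition 2). Second, it is bounded under any correlation if the platform receives a flow of free reviews and each product is sometimes strictly best (Proposition 3).

Third, we introduce heterogeneous costs into the one-product good-news model (Proposition 4). The price is bounded when costs are observed. When they are private, nondegenerate and bounded away from zero, it is of the same order as the whole first-best regret, and we compute its leading term.

The closest earlier results concern Bayesian incentive-compatible bandits. Mansour, Slivkins and Syrgkanis (2020) make any algorithm incentive compatible at the cost of multiplying its regret by a constant. Sellke and Slivkins (2021) show that Thompson sampling is incentive compatible after a warm-up, so that the loss relative to Thompson sampling is additive. But Thompson sampling can itself be unboundedly far from the first best, as Section 2 shows. Our bounds are relative to the optimum.

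Exact second-best policies are known in special cases. Kremer, Mansour and Perry (2014) and Cohen and Mansour (2019) treat settings in which one trial reveals quality. Lyu (2024) treats one product of binary quality with general signals. Papanastasiou, Bimpikis and Savva (2018) formulate a two-product problem as a linear program and propose a heuristic based on Gittins indices. Immorlica, Mao, Slivkins and Wu (2019) study private types with deterministic payoffs.

Several of our tools are borrowed. The warm-up is the hidden exploration of Mansour, Slivkins and Syrgkanis. The concentration bound for posterior means is a version of one in Sellke and Slivkins. Ramalingam, Bastani and Roth (2026) derive approximate obedience from regret bounds when arrival dates are uncertain; Lemma 1 is an exact, date-by-date counterpart. Evaluating a policy through its departures from the index rule goes back to Glazebrook (1982). Replaying stored samples to an algorithm appears in Banerjee, Sinclair, Tambe, Xu and Yu (2022), and the changes of measure follow Lai and Robbins (1985).

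## 2 Illustrative Example

One agent arrives in each period $t=0,1,\dots$. The designer discounts at $\delta\in(0,1)$, so her effective horizon is $T:=1/(1-\delta)$. A product is good (worth 1) with probability $p>0$ and bad (worth 0) otherwise. Consuming it costs $c\in(p,1)$. A good product generates conclusive news with probability $\rho_0\in(0,1)$ before its release, and with probability $\lambda\in(0,1)$ at each trial. A bad product generates no news.

*Regret* is the expected discounted shortfall of welfare from its full-information level. Let
$$n^*:=\left\lceil \frac{\ln T}{-\ln(1-\lambda)}\right\rceil. \tag{1}$$
A planner who abandons the product after $n^*$ silent trials has regret at most $(1-p)cn^*+1$.

**One Product.** The first best makes consecutive trials until news arrives or a cutoff is reached. Suppose that, absent news, the designer makes the next of these trials only with probability $\alpha:=p\rho_0(1-c)$. Agents obey, since their gain from early news covers their loss from spam.

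If the product is bad, the same trials take place, only later. If it is good, at most $1/(\alpha\lambda)$ idle periods are added in expectation. So the price of incentives is at most $1/(\alpha\lambda)$, however large $n^*$ is.

**Thompson Sampling.** This rule recommends the product with probability equal to the current posterior. It therefore withholds a good product exactly as often as it recommends a bad one. After any fixed warm-up, its regret is at least $(1-o(1))(1-p)n^*$ as $\delta\to1$ (see the Appendix). It falls short of the first best by an unbounded amount.

**Two Products.** Add an independent product with the same cost, worth either $0$ or $v\in(c,1)$. Each agent consumes at most one product. A patient planner tries the first product about $n^*$ times before touching the second, since the first has the higher upside.

Slowing this plan down now fails. The second product waits about $n^*/\alpha$ periods, and whenever it is the only good one, each idle period wastes $v-c$. The designer must change the order of the planner's experiments, without adding many that the planner would never have run. Section 4 shows how to do this for any independent catalog satisfying the explorability condition below.

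## 3 Model

There are $K\ge2$ products. An unknown state $\theta$ determines their qualities $\omega_1,\dots,\omega_K\in[0,1]$. An outside option is a product of known quality, so the cost in Section 2 corresponds to an outside option worth $c$. Write $\omega^*:=\max_i\omega_i$. All random variables take values in standard Borel spaces.

Before date 0 the designer privately sees a report $Z$, which may be uninformative. In each period a new agent consumes one product and receives its quality in expectation. The designer then sees a review. Given $\theta$, reviews are independent of each other and of $Z$, and reviews of the same product are identically distributed. Each review of product $i$ includes a *score* in $[0,b]$, where $b\ge1$, whose mean given $\theta$ is $\omega_i$. It may include anything else as well. Let $\bar Y_{i,n}$ be the average of the first $n$ scores of product $i$.

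Products are **independent** if $\theta=(\theta_i)_i$ and $Z=(Z_i)_i$, the pairs $(\theta_i,Z_i)$ are independent across $i$, and the quality and review distribution of product $i$ depend only on $\theta_i$.

The designer commits to a possibly random rule that maps her history $h_t$ into a recommendation $a_t$. An agent knows the prior, the rule and the date, and sees only his own recommendation. The policy is *obedient* if, at every date,
$$\mathbb E\big[(\omega_i-\omega_j)\mathbf 1\{a_t=i\}\big]\ge0\quad\text{for all } i,j. \tag{2}$$
Welfare and regret are
$$W:=\mathbb E\sum_{t\ge0}\delta^t\omega_{a_t},\qquad R:=\mathbb E\sum_{t\ge0}\delta^t(\omega^*-\omega_{a_t}).$$
We compare two regimes.

- **First-Best:** $W^{FB}$ is the supremum of welfare over all policies, and $R^{FB}$ is the corresponding regret.
- **Second-Best:** $W^{SB}$ is the supremum over obedient policies, and $R^{SB}$ is the corresponding regret.

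The **price of incentives** is
$$\Pi(\delta):=W^{FB}-W^{SB}=R^{SB}-R^{FB}.$$
Payoffs are not multiplied by $1-\delta$. A bounded price thus means that at most a bounded number of periods' surplus is lost.

Some condition is needed for agents to try every product. For a set $S$ of products, let $\mathcal G_S$ be the information in $Z$ and in the infinite sequence of reviews of every product in $S$.

**ASSUMPTION E.** *For every nonempty proper subset $S$ of the products, with positive probability,*
$$\max_{j\notin S}\mathbb E[\omega_j\mid\mathcal G_S]>\max_{j\in S}\omega_j .$$

With independent products, this says that $\Pr\{\mathbb E[\omega_i\mid Z_i]>\omega_j\}>0$ for all $i\ne j$. Without reports, it is the pairwise non-dominance condition of Sellke and Slivkins (2021).

The assumption cannot simply be dropped. Suppose that products are independent and $\mathbb E[\omega_i\mid Z_i]<\omega_j$ almost surely. Then (2) fails at the first date at which $i$ is recommended with positive probability. If $i$ is sometimes strictly best, the price is of order $T$.

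Define
$$d_i:=\omega_i-\max_{k\ne i}\omega_k,\qquad \Delta:=\min_i\mathbb E[d_i^+].$$
By the law of large numbers, $\omega_j$ is $\mathcal G_S$-measurable for $j\in S$. Applying Assumption E to the complement of each single product therefore gives $\Delta>0$.

**LEMMA 1.** *If $\mathbb E[\omega^*-\omega_{a_t}]\le\Delta$, then (2) holds at date $t$.*

*Proof.* For $j\ne i$,
$$(\omega_i-\omega_j)\mathbf 1\{a_t=i\}\ \ge\ d_i^+-(\omega^*-\omega_{a_t}).$$
Indeed, the right side equals $d_i$ if $a_t=i$, and is nonpositive otherwise. Take expectations. ∎

So it suffices that no generation bears too much regret. The next lemma lets the designer gather enough information to make this feasible. Its proof, like all remaining proofs, is in the Appendix.

**LEMMA 2.** *Under Assumption E, for every $N$ there is an obedient warm-up of deterministic length $\tau(N)<\infty$ that yields at least $N$ reviews of every product. It does not depend on $\delta$.*

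## 4 A Nearly First-Best Recommendation Policy

Let products be independent. At a history $h$, write $\mu_i$ for the posterior mean of $\omega_i$, and let $\mu^*:=\max_i\mu_i$. The Gittins index of product $i$ is
$$\nu_i:=\sup_{\sigma\ge1}\frac{\mathbb E\big[\sum_{s<\sigma}\delta^s\omega_i\mid h\big]}{\mathbb E\big[\sum_{s<\sigma}\delta^s\mid h\big]}\ \ge\ \mu_i ,$$
where $\sigma$ ranges over stopping times of further reviews of $i$.

We use the index theorem in the following form. With independent arms and bounded payoffs, any policy that always selects an arm of maximal index is optimal, starting from any history (Gittins and Jones, 1974; see Mandelbaum, 1986, for general information structures).

Set $\eta:=\Delta/3$. Call a product *plausible* if $\mu_i\ge\mu^*-\eta$. The **anchored index policy** proceeds as follows in each period.

1. The *anchor* is a plausible product with the highest index.
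2. The *long shots* are the products whose index is strictly higher than the anchor's.
3. If there are no long shots, recommend the anchor. Otherwise, recommend a uniformly chosen long shot with probability $\eta$, and the anchor with probability $1-\eta$.

**PROPOSITION 1.** *Suppose that products are independent and Assumption E holds. Let*
$$N:=\left\lceil \frac{8b^2}{\eta^2}\ln\frac{32K^2b^2}{\eta^4}\right\rceil .$$
*For every $\delta\in(0,1)$, the warm-up of Lemma 2 followed by the anchored index policy is obedient, and its welfare is at least $W^{FB}-\tau(N)-1$. In particular,*
$$\sup_{\delta\in(0,1)}\Pi(\delta)\le\tau(N)+1<\infty .$$

Obedience follows from Lemma 1, because the anchor looks nearly best and spam is rare. The substance lies in the welfare bound. Let $V(h)$ be the first-best continuation value at $h$. Let $Q(h,j)$ be the value of choosing $j$ now and continuing optimally.

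**LEMMA 3.** *With independent products, for every history $h$, product $j$ and $x>0$,*
$$V(h)-Q(h,j)\ \le\ \frac1x\sum_{i:\,\nu_i>\nu_j}\mathbb E\big[(\omega_i-\nu_j+x)^+\mid h\big].$$

No factor $1/(1-\delta)$ appears in this bound, and only the products that have been passed over enter it. The anchored policy passes over long shots only. It does so in favor of a product whose index exceeds their posterior means by more than $\eta$. The loss can therefore be charged to the event that a long shot is much better than it appears.

A long shot remains eligible for spam for as long as it is passed over. Hence each of its reviews is charged for only a bounded expected number of periods. The charges decline exponentially in the number of reviews, and so have a finite sum.

Any obedient warm-up can be used in Proposition 1. For example, let qualities be independent and uniform, with binary reviews and no reports. Cycling through the products is then obedient, so one may take $\tau(N)=KN$. Since $\Delta=1/(K(K+1))$, the price is $O(K^5\ln K)$ at every discount factor. With a severe cold start, of course, $\tau(N)$ can be very large.

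## 5 Information Spillovers

We now allow qualities to be correlated, and reviews of one product to be informative about others. The index theorem no longer applies, but the price can be bounded without knowing the first-best policy.

**PROPOSITION 2.**

*(i) Suppose that Assumption E holds and the best product is almost surely unique. There is a constant $C$, independent of $\delta$, such that*
$$\Pi(\delta)\le C+C\ln\big(1+R^{FB}(\delta)\big).$$

*(ii) Suppose that there is no report, that each review of $i$ is a Bernoulli draw with mean $\omega_i$, and that $(\omega_1,\dots,\omega_K)$ has a density on $[0,1]^K$ that is bounded above and away from zero. Then $\sup_\delta\Pi(\delta)<\infty$.*

*(iii) There are a three-product environment satisfying the hypotheses of (i), a constant $\gamma>0$ and a sequence $\delta_k\to1$ such that $\Pi(\delta_k)\ge\gamma\ln R^{FB}(\delta_k)\to\infty$.*

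*Parts (i) and (ii) also hold for an undiscounted horizon of $T$ periods, with constants independent of $T$.*

The designer simulates a nearly optimal policy and slows it down only when she has found a clear winner to recommend in between. When there is no clear winner, she follows it at full speed. Such histories are rare enough that agents tolerate them.

To be sufficiently sure of the winner, she collects of order $\ln R^{FB}$ reviews of every product in advance. In (ii), the planner would almost always have wanted these reviews anyway. In (iii), the planner gets the same information as a by-product of other experiments, which an obedient designer cannot run quickly enough.

## 6 Extensions

### 6.1 Background Learning

Che and Hörner also let the designer learn from a flow of free information. Suppose that after each period, with probability $\rho>0$, she receives a free review of a uniformly drawn product. The planner has the same source.

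**PROPOSITION 3.** *Suppose that $\rho>0$ and $\Delta>0$. Products need not be independent. There is a date $t_0$, independent of $\delta$, such that the following policy is obedient: recommend a product with the highest posterior mean before $t_0$, and act as the first-best planner from $t_0$ on. Hence $\Pi(\delta)\le t_0$.*

A planner who can wait for a free review will not pay much for an immediate one. Her choices thus become nearly myopic after a time that does not depend on her patience.

### 6.2 Heterogeneous Costs

Return to the one-product model of Section 2, with $p\in(0,1)$ and no background learning. Costs are now independent draws from a distribution $F$ on $[0,1)$, whose support has lowest point $\underline c$. The planner observes costs and dictates consumption.

If costs are *observable*, the designer tailors her recommendations to them, and each cost type must be willing to obey. If they are *private*, she sends each agent an arbitrary private message and then observes whether he consumes. An agent with posterior $q$ consumes if $c\le q$. His expected regret is
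$$D(q):=(1-q)\,\mathbb E\big[c\,\mathbf 1\{c\le q\}\big]+q\,\mathbb E\big[(1-c)\mathbf 1\{c>q\}\big].$$
Define
$$\kappa:=\inf\left\{\frac{D(q)}{(1-q)F(q)}:\ q\in(0,1),\ F(q)>0\right\}.$$

**PROPOSITION 4.**

*(i) If costs are observable, then $\sup_\delta\Pi(\delta)<\infty$.*

*(ii) If costs are private, then as $\delta\to1$, with $n^*$ as in (1),*
$$R^{FB}=(1-p)\big(\underline c+o(1)\big)n^*,\qquad R^{SB}=(1-p)\big(\kappa+o(1)\big)n^*.$$
*Moreover, $\kappa>\underline c$ whenever $F$ is nondegenerate and $\underline c>0$.*

The number $\kappa$ is the least regret at which the designer can buy one trial of a bad product. A message that attracts only low-cost agents must also be sent after good news, and then it keeps high-cost agents away from a good product. A message that attracts everyone makes high-cost agents experiment. One of these losses recurs with every trial, so it cannot be confined to a warm-up.

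For uniform costs, $\underline c=0$ and the ratio defining $\kappa$ equals $1/2$ at every $q$. No message is cheaper than any other. This accords with Che and Hörner's finding that transparency is optimal for that distribution.

## 7 Conclusion

With identical agents and independent, explorable products, persuasion falls short of command by a bounded amount, at any level of patience. Information spillovers can make the gap grow, but only logarithmically in first-best regret when the best product is unique. In the good-news model, private costs can make it proportional to that regret.

These results bound the second best without identifying the exactly optimal policy, and we have not optimized the constants. They also rely on commitment, private recommendations and fixed arrival dates. They make no claim about public ratings or about agents who can postpone their purchase.

## Appendix

We begin with an accounting identity. Since $V$ is bounded, telescoping gives, for any policy and date $t_0$,
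$$\mathbb E V(h_{t_0})-\mathbb E\sum_{t\ge t_0}\delta^{t-t_0}\omega_{a_t}=\mathbb E\sum_{t\ge t_0}\delta^{t-t_0}\big[V(h_t)-Q(h_t,a_t)\big].$$
Information can be ignored, so $\mathbb EV(h_{t_0})\ge W^{FB}$. Payoffs are nonnegative, and $(1-\delta^{t_0})W^{FB}\le t_0$. Therefore
$$W^{FB}-W\le t_0+\mathbb E\sum_{t\ge t_0}\big[V(h_t)-Q(h_t,a_t)\big]. \tag{3}$$

**Proof of Lemma 2.** Call a set $S$ *reachable* if, for every $N$, some obedient schedule of finite deterministic length yields $N$ reviews of each product in $S$. The empty set is reachable. We show that any reachable proper subset $S$ can be enlarged.

Consider the posterior means given $Z$ and the first $n$ reviews of each product in $S$. As $n\to\infty$, they converge almost surely to $\mathbb E[\omega_j\mid\mathcal G_S]$, which equals $\omega_j$ for $j\in S$. By Assumption E, there is an $n$ at which, with positive probability, all maximizers of the posterior mean lie outside $S$. This is trivial if $S$ is empty.

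Fix a set $J$, disjoint from $S$, that is the exact set of maximizers with positive probability. Let $i$ have the highest prior mean in $J$. Let $\hat a$ maximize the posterior mean, with ties broken in favor of $i$. Then $\hat a$ satisfies (2), and
$$s_j:=\mathbb E[(\omega_i-\omega_j)\mathbf 1\{\hat a=i\}]>0\quad\text{for } j\notin J.$$

Now recommend $i$ with probability $1/L$, independently of the data, and $\hat a$ otherwise. The constraints for recommendations other than $i$ are merely rescaled. The constraint for $i$ against $j$ becomes
$$(1-1/L)s_j+(\mathbb E\omega_i-\mathbb E\omega_j)/L\ge0 .$$
It holds for $j\in J$ by the choice of $i$, and for $j\notin J$ if $L$ is large.

First collect $\max\{n,N\}$ reviews of each product in $S$. Then run $N$ blocks of $L$ periods. In each block, recommend $i$ in one uniformly drawn period and $\hat a$ in the others. This shows that $S\cup\{i\}$ is reachable. ∎

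**Proof of Lemma 3.** Condition on $h$ and reset the date to 0. Let $(a_t)$ be an index policy that breaks ties in favor of $j$. Let $\sigma\in\{0,1,\dots,\infty\}$ be the first date at which it chooses $j$. The index of an unused product does not change, so before $\sigma$ the policy uses only products in $H:=\{i:\nu_i>\nu_j\}$.

Consider the following alternative. Choose $j$ at date 0 and set its review aside. Make the choices $a_0,\dots,a_{\sigma-1}$ one period late. Then treat the stored review as the outcome of choice $a_\sigma$, and coincide with the index policy after date $\sigma$. Path by path, the payoff lost is
$$\sum_{t<\sigma}(\delta^t-\delta^{t+1})\omega_{a_t}-(1-\delta^\sigma)\omega_j\le1-\delta^\sigma .$$
Hence $V(h)-Q(h,j)\le\mathbb E[1-\delta^\sigma]$.

Next consider the bandit made up of the products in $H$ and a safe arm that pays $\nu_j$. Following $(a_t)$ until $\sigma$ and then taking the safe arm forever is an index policy for this bandit. It is therefore at least as good as taking the safe arm throughout:
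$$\mathbb E\sum_{t<\sigma}\delta^t(\omega_{a_t}-\nu_j)\ge0 .$$
It follows that
$$x\,\mathbb E[1-\delta^\sigma]\le(1-\delta)\,\mathbb E\sum_{t<\sigma}\delta^t(\omega_{a_t}-\nu_j+x)\le\sum_{i\in H}\mathbb E(\omega_i-\nu_j+x)^+ .\qquad∎$$

**Proof of Proposition 1.**

*Step 1: Concentration.* Let $\mathcal F_{i,n}$ be the information in $Z_i$ and the first $n$ reviews of $i$. Let $\mu_{i,n}:=\mathbb E[\omega_i\mid\mathcal F_{i,n}]$ and $\xi:=\omega_i-\bar Y_{i,n}$. Hoeffding's lemma, applied given $\theta$, yields
$$\mathbb Ee^{s\xi}\le e^{s^2b^2/(8n)}\quad\text{for all real } s. \tag{4}$$
Since $\omega_i-\mu_{i,n}=\xi-\mathbb E[\xi\mid\mathcal F_{i,n}]$, convexity and Jensen's inequality give
$$\mathbb Ee^{s(\omega_i-\mu_{i,n})}\le\tfrac12\mathbb Ee^{2s\xi}+\tfrac12\mathbb Ee^{-2s\xi}\le e^{s^2b^2/(2n)} .$$
Put $e_{i,n}:=\Pr\{\omega_i-\mu_{i,n}>\eta/2\mid\mathcal F_{i,n}\}$. By Chernoff's bound,
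$$\mathbb E\,e_{i,n}\le e^{-n\eta^2/(8b^2)} . \tag{5}$$

*Step 2: Obedience.* Let $t\ge\tau(N)$. The designer could choose the product with the highest $\bar Y_{i,N}$, and choosing the highest posterior mean does at least as well. By (4) and the maximal inequality for sub-Gaussian variables,
$$\mathbb E[\omega^*-\mu^*]\le2\,\mathbb E\max_i|\bar Y_{i,N}-\omega_i|\le b\sqrt{2\ln(2K)/N}\le\eta .$$
The anchor's posterior mean is within $\eta$ of $\mu^*$, and a long shot is recommended with probability at most $\eta$. So $\mathbb E[\mu^*-\mu_{a_t}]\le2\eta$. Expected regret at date $t$ is thus at most $3\eta=\Delta$, and Lemma 1 applies.

*Step 3: Welfare.* Let $H_t$ be the set of long shots at date $t$, and let $n_i(t)$ be the number of reviews of $i$ so far. By independence, the posterior on $\omega_i$ at $h_t$ is the one given by $\mathcal F_{i,n}$ at $n=n_i(t)$.

A product with mean $\mu^*$ is plausible, so the anchor's index is at least $\mu^*$. The recommended product has an index at least as high as the anchor's. Thus $\nu_{a_t}\ge\mu^*$, and every product with an index above $\nu_{a_t}$ lies in $H_t$. Long shots are not plausible, so $\nu_{a_t}>\mu_i+\eta$ for all $i\in H_t$. Lemma 3 with $x=\eta/2$ now gives
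$$V(h_t)-Q(h_t,a_t)\le\frac2\eta\sum_{i\in H_t}e_{i,n_i(t)} .$$

Given $h_t$, each $i\in H_t$ is recommended with probability at least $\eta/K$. Each recommendation of $i$ raises $n_i(t)$ by one, and $n_i(t)\ge N$ after the warm-up. Hence
$$\mathbb E\sum_{t\ge\tau(N)}\big[V(h_t)-Q(h_t,a_t)\big]\le\frac{2K}{\eta^2}\sum_i\mathbb E\sum_{t\ge\tau(N)}\mathbf 1\{a_t=i\}\,e_{i,n_i(t)}\le\frac{2K}{\eta^2}\sum_i\sum_{n\ge N}\mathbb E\,e_{i,n}.$$
By (5) and the inequality $1-e^{-y}\ge y/2$ on $[0,1]$, the last expression is at most
$$\frac{32K^2b^2}{\eta^4}\,e^{-N\eta^2/(8b^2)}\le1 .$$
Apply (3) with $t_0=\tau(N)$. ∎

The lower bounds use one more lemma.

**LEMMA 4.** *Suppose that the designer learns whether a product is good only through the conclusive news of Section 2. For any policy, let $X$ be the expected discounted number of trials when the product is bad. Let $U$ be the expected discounted number of periods that begin without news when it is good. Then*
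$$U\ge(1-\rho_0)\,T\,(1-\lambda)^X .$$
*When the product is good, the expected number of trials made in those periods is at most $1/\lambda$.*

*Proof.* Let $N_t$ count the trials before $t$, and let $\mathbb E^0$ denote expectation given a bad product. A history without news has likelihood ratio $(1-\rho_0)(1-\lambda)^{N_t}$. So
$$U=(1-\rho_0)\,T\sum_t(1-\delta)\delta^t\,\mathbb E^0(1-\lambda)^{N_t}.$$
Since $\sum_t(1-\delta)\delta^t\,\mathbb E^0N_t=\delta X\le X$, Jensen's inequality gives the first claim. The second holds because each such trial brings news with probability $\lambda$. ∎

In Sections 2 and 6.2, regret is consequently at least $p(\bar uU-1/\lambda)$, where $\bar u:=\mathbb E[1-c]>0$. Hence, along any sequence of policies with $\delta\to1$,
$$R=O(\ln T)\quad\Longrightarrow\quad X\ge(1-o(1))\,n^* . \tag{6}$$

This proves the claim about Thompson sampling in Section 2. If $q_t$ is the designer's posterior, each of the two kinds of error has probability $\mathbb E[q_t(1-q_t)]$. They cost $c$ and $1-c$, so regret at date $t$ equals the probability of trying a bad product. After a warm-up of length $t_0$, total regret is at least $(1-p)(X-t_0)$. Now use (6).

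**Proof of Proposition 2.** For (i) and (ii), let the weight on date $t$ be $w_t=\delta^t$ or $w_t=\mathbf 1\{t<T\}$, and set $w_\infty=0$. In both cases $w_t$ is nonincreasing and $1\ge w_t\ge1-t/T$. Fix a policy $\pi$ with regret $R\le R^{FB}+1$, and write $\pi_s$ for its choice at step $s$.

*Step 1: Constants.* Choose $g>0$ such that, with probability at least $1-\Delta/8$, the best product beats all others by at least $4g$. By Hoeffding's inequality,
$$\Pr\{\max_i|\bar Y_{i,k}-\omega_i|\ge g\}\le\varepsilon_k:=2Ke^{-2kg^2/b^2}.$$
Choose $N\ge4$ with $\sum_{k\ge N}\varepsilon_k\le\Delta/8$. Put $L:=\lceil4K/\Delta\rceil$ and $M:=(1+R)/(g\Delta)$. Let $n$ be the smallest integer such that $n\ge N$ and $4\varepsilon_n(M+1)\le\Delta$. Only $M$ and $n$ depend on the horizon, and $n=O(1+\ln(1+R))$.

Say that $i$ *leads at $k$* if $\bar Y_{i,k}\ge\bar Y_{j,k}+2g$ for all $j\neq i$. A product other than the best leads at $k$ with probability at most $\varepsilon_k$.

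*Step 2: The policy.* The designer keeps a list of reviews for each product and computes the averages $\bar Y_{i,k}$ from it. Some recommendations are *fillers*, whose reviews are discarded. Whether a review is listed is decided before it is seen, so the lists may be regarded as drawn in advance.

- *Stage 1.* Use Lemma 2 to obtain the first $N$ entries of each list. Surplus reviews are not listed.
- *Stage 2.* For $k=N,\dots,n-1$, run a block of $L$ periods. Try each product once, at uniformly drawn distinct dates in the block, to obtain entry $k+1$ of its list. At the other dates, recommend the leader at $k$ as a filler. If no product leads at some $k\le n$, go at once to Stage 3 in *fast mode*. Otherwise enter Stage 3 in *slow mode*, and let $\ell$ be the leader at $n$.
- *Stage 3.* Simulate $\pi$ from its step 0 on the lists. If it requests an entry already collected, supply that entry without using a period. Otherwise recommend the requested product, with one exception. In slow mode, a request for a product other than $\ell$ is carried out in each period with probability $\Delta/4$, and until then $\ell$ is recommended as a filler. Switch to fast mode permanently once the weights $w_s$ of the steps carried out in this way sum to more than $M$.

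*Step 3: Obedience.* Let $\Gamma$ be the event that the best product wins by at least $4g$, that $|\bar Y_{i,k}-\omega_i|<g$ for all $i$ and all $k\ge N$, and that
$$\sum_sw_s(\omega^*-\omega_{\pi_s})\le4gM .$$
By Step 1 and Markov's inequality, $\Pr(\Gamma^c)\le\Delta/8+\Delta/8+\Delta/4$.

On $\Gamma$, the best product always leads and fast mode is never entered. After Stage 1, regret then arises only when the period's lottery calls for an experiment, which has probability at most $\Delta/4$. Expected regret at each such date is therefore at most $3\Delta/4$, and Lemma 1 applies.

*Step 4: Regret.* Each step of $\pi$ uses a review that took one period to obtain. So whenever step $s$ is pending, the actual date is at least $s$, and its weight is at most $w_s$.

Stage 1 costs at most $\tau(N)$. Fillers cost nothing unless the leader is wrong, so those in Stage 2 cost at most $L\sum_{k\ge N}\varepsilon_k\le L$. Condition on $\theta$, $Z$, the lists and the randomization of $\pi$. The expected total weight of Stage 3 fillers is then at most $4(M+1)/\Delta$. They therefore cost at most $4\varepsilon_n(M+1)/\Delta\le1$.

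Every other period obtains a list entry. Let $s(i,k)\le\infty$ be the step at which $\pi$ requests entry $k$ of list $i$, so that
$$R=\mathbb E\sum_{i,k}(\omega^*-\omega_i)\,w_{s(i,k)} .$$
An entry obtained in Stage 3 carries weight at most $w_{s(i,k)}$. An entry obtained in Stage 2 has $k\le n$ and carries weight at most 1. Adding up,
$$\Pi\le\tau(N)+L+2+n\sum_i\mathbb E\big[1-w_{s(i,n)}\big]. \tag{7}$$
The last term is at most $Kn$. This proves (i).

*Step 5: Part (ii).* Let the density lie in $[\underline f,\bar f]$, with $\underline f>0$. The best product is almost surely unique. Given the qualities in a proper subset $S$, any other product has conditional mean at least $\underline f/(2\bar f)$. All qualities in $S$ are below this level with positive probability. So Assumption E holds, and (7) applies.

The algorithm UCB1 chooses a product with gap $y:=\omega^*-\omega_i>0$ at most $8y^{-2}\ln t+5$ times in $t$ periods, in expectation (Auer, Cesa-Bianchi and Fischer, 2002, Theorem 1 and its proof). That product contributes at most $\min\{ty,\ 8y^{-1}\ln t+5\}$ to regret. The gap has a bounded density on $(0,1]$, so expected regret over $t$ periods is $O(\ln^2(t+e))$.

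Our weights correspond to a random horizon with mean $T$. By Jensen's inequality, $R^{FB}=O(\ln^2(T+e))$. Hence $n=O(\ln\ln T)$ as $T\to\infty$.

Let $E_i:=\{s(i,n)\ge T/n\}$. Then $\mathbb E[1-w_{s(i,n)}]\le1/n+\Pr(E_i)$. The event $E_i$ depends on list $i$ only through its first $n-1$ entries. Let $\phi(\omega_{-i})$ be the largest conditional probability of $E_i$, over all values of those entries, given the other qualities.

Suppose that $\omega_{-i}$ lies in $I:=[0,1-3/n]^{K-1}$ and that $\omega_i\in[1-2/n,\,1-1/n]$. Every value of the first $n-1$ entries then has probability at least $n^{-n}$, so $E_i$ has probability at least $n^{-n}\phi(\omega_{-i})$. On $E_i$, the policy $\pi$ makes at least $T/n-n$ choices that have regret at least $1/n$ and weight at least $1/2$. Thus
$$R\ge\frac{\underline f\,(T/n-n)}{2\,n^{n+2}}\int_I\phi .$$
Since $R$ and $n^{n+2}$ are both $T^{o(1)}$, we have $\int_I\phi\le1/n$ for large $T$. The complement of $I$ has volume at most $3K/n$, so $\Pr(E_i)\le\bar f(3K+1)/n$. The last term of (7) is therefore bounded for large $T$. For the remaining $T$, use $\Pi\le T$. This proves (ii).

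*Step 6: The environment for (iii).* Let $m_1=16$ and $m_{k+1}=4^{m_k^2}$. There are three products.

- Product $O$ has known quality $1/2$.
- Product $A$ is as in Section 2, with $p=1/20$ and $\rho_0=\lambda=1/2$.
- Product $B$ has a parameter $\zeta$, independent of $A$. It equals $1/m_k$ with probability $m_k^{-1/2}$, for each $k\ge1$. It equals 0 with the remaining probability, which exceeds $1/2$. If $\zeta>0$, then $B$ has quality $3/4$, and each trial of $B$ brings conclusive news with probability $1/2$. Otherwise its quality is 0.

In addition, each review of any product independently contains a favorable mention of $B$ with probability $\zeta$.

Multiples of the news indicators serve as scores for $A$ and $B$, and the best product is unique. Assumption E holds, as follows. If $O\notin S$, all products in $S$ may be worthless. If $A\notin S$, the report may reveal that $A$ is good. If $S=\{O,A\}$, then $A$ may be bad while $B$ is mentioned.

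Fix $k$, write $m=m_k$, and choose $\delta_k$ so that $T=2^{m^2}$. Let $v:=\max\{1/2,\omega_B\}$. Split the regret of any policy as $R_1+R_2$, where
$$R_2:=\mathbb E\sum_t\delta^t(v-\omega_{a_t})\mathbf 1\{a_t\ne A\}.$$
Thus $R_1$ is the regret that would arise if both $O$ and $B$ paid $v$. Given $\zeta$, Lemma 4 bounds it below by
$$(1-p)vX+\tfrac p4\big(T2^{-X-1}-2\big).$$
Minimizing over $X$ and averaging over $\zeta$ gives $R_1\ge(1-p)\mathbb E[v]\,m^2-O(1)$ for every policy.

*Step 7: The first best in (iii).* Try $A$ for $m^2$ periods, and keep it if there is news. Otherwise choose $B$ if it has been mentioned, and $O$ if not. This policy has $R_1\le(1-p)\mathbb E[v]\,m^2+1$.

The values $\zeta\ge1/m$ contribute at most $\sum_{t\ge m^2}(1-1/m)^t\le1$ to $R_2$. The values $0<\zeta<1/m$ have total probability at most $2/T$, and so contribute at most 2. Hence
$$R^{FB}=(1-p)\mathbb E[v]\,m^2+O(1).$$
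It remains to show that every obedient policy has $R_2$ at least a constant multiple of $\ln m$.

*Step 8: The second best in (iii).* Constraint (2) for $A$ against $O$ gives $\Pr\{a_t=A,\ \omega_A=0\}\le p$. Let $P_0$ denote probability given $\omega_A=0$ and $\zeta=0$. Then $P_0\{a_t=A\}\le2p/(1-p)<1/8$.

Let $N_A$, $N_B$ and $N_O$ count the recommendations of each product in the first $m$ periods. All these periods have weight at least $1/2$. If $N_B$ has $P_0$-mean at least $\frac1{16}\log_2m$, these recommendations of a worthless product already give the claim.

Otherwise, by Markov's inequality, the event
$$\{N_A\le m/2,\ N_B\le\tfrac14\log_2m\}$$
has $P_0$-probability at least $1/2$. On it, $N_O\ge m/4$. Also on it, the likelihood ratio of $\zeta=1/m$ to $\zeta=0$ is
$$(1-1/m)^m\,2^{-N_B}\ge m^{-1/4}/4 .$$
The state $\{\omega_A=0,\ \zeta=1/m\}$ has prior probability $(1-p)m^{-1/2}$, and in that state each choice of $O$ loses $1/4$. So $R_2$ is at least a constant times $m^{-1/2}\cdot m^{-1/4}\cdot m=m^{1/4}$. This proves (iii). ∎

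**Proof of Proposition 3.** Now $V$ and $Q$ refer to the problem with background learning, and (3) still holds. Let $J_i(h)\ge0$ be the expected increase in $V$ from one extra review of $i$. Let $r(h):=\mathbb E[\omega^*\mid h]-\mu^*(h)$.

The planner could choose a product with mean $\mu^*$ and ignore its review. So, for each $i$,
$$V(h)\ge\mu^*+\delta V(h)+\delta\frac\rho K J_i(h).$$
Since $(1-\delta)V(h)\le\mathbb E[\omega^*\mid h]$, we get $\delta J_i(h)\le(K/\rho)\,r(h)$.

Let $h'$ be $h$ together with the current period's background outcome. Then
$$Q(h,i)=\mu_i+\delta\,\mathbb E[V(h')+J_i(h')\mid h].$$
A first-best choice $i$ therefore satisfies
$$\mu^*-\mu_i\le\delta\,\mathbb E[J_i(h')\mid h]\le\frac K\rho\,\mathbb E[r(h')\mid h]\le\frac K\rho\,r(h).$$
Its expected regret at date $t$ is at most $(1+K/\rho)\,\mathbb Er(h_t)$.

Under any policy, $\mathbb Er(h_t)$ is no larger than it would be given the free reviews alone. That bound does not depend on $\delta$, and it tends to zero by the law of large numbers. Choose $t_0$ so that it is at most $\Delta/(1+K/\rho)$ from then on. Lemma 1 gives obedience from $t_0$ on, and the earlier myopic recommendations satisfy (2) directly. Finally, (3) gives $\Pi\le t_0$. ∎

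**Proof of Proposition 4.** Let $p_n$ be the posterior after a silent report and $n$ silent trials, and call this situation *state $n$*. Then
$$p_{n+1}/p_n\le\beta:=(1-\lambda)/(1-\lambda p)<1.$$
At every date, news has arrived with probability at least $p\rho_0$.

*Part (i).* Let $V_n$ be the first-best value in state $n$ before the cost is seen. Let $z_n$ equal $p_n$ plus $\delta$ times the expected increase in value from a trial. Then $z_n\ge p_n$, and the planner gains $z_n-c$ from having type $c$ consume. With $G(z):=\mathbb E(z-c)^+$, the Bellman equation reads
$$(1-\delta)V_n=G(z_n).$$
As $(1-\delta)V_n\le p_n\bar u<G(1)$, we have $z_n<1$.

The first-best value is convex in the belief and zero at belief 0. So $V_{n+1}\le\beta V_n$. Whenever $V_n>0$, it follows that $z_{n+1}<z_n$ and
$$(1-\beta)G(z_n)\le G(z_n)-G(z_{n+1})\le F(z_n)(z_n-z_{n+1}). \tag{8}$$

Consider the following policy. After news, recommend the product to everyone. In state $n$, recommend it for sure if $c\le p_n$, with probability $p\rho_0(1-c)$ if $p_n<c\le z_n$, and never otherwise.

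Type $c$ gains at least $p\rho_0(1-c)$ from recommendations made after news, and loses at most that much from the others. He is told to abstain only when $p_n<c$. So the policy is obedient.

In state $n$, the one-period loss relative to the planner's choice is at most $G(z_n)$. A trial occurs with probability at least
$$p\rho_0\,\mathbb E[(1-c)\mathbf 1\{c\le z_n\}]\ge p\rho_0\bar uF(z_n).$$
The identity behind (3), with $t_0=0$, together with (8), gives
$$\Pi\le\sum_{n:\,V_n>0}\frac{G(z_n)}{p\rho_0\bar uF(z_n)}\le\frac1{p\rho_0\bar u(1-\beta)} .$$

*Part (ii), lower bounds.* Every policy has $R\ge(1-p)\underline cX$. With private costs, let $q_t$ be the posterior of agent $t$. He tries a bad product with probability $\mathbb E[(1-q_t)F(q_t)]$, and his regret is $\mathbb ED(q_t)$.

We have $D(q)\ge\kappa(1-q)F(q)$ on all of $[0,1]$; at $q=0$, note that $F(0)>0$ implies $\kappa=0$. Hence $R\ge(1-p)\kappa X$. Both lower bounds now follow from (6).

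*Part (ii), first-best upper bound.* Fix $\epsilon>0$. In states $n<n^*$, let the types $c\le\underline c+\epsilon$ consume. After news, let everyone consume. Regret is at most
$$(1-p)(\underline c+\epsilon)n^*+\frac1{\lambda F(\underline c+\epsilon)}+T(1-\lambda)^{n^*}.$$
The last term is at most 1, and $\epsilon$ is arbitrary.

*Part (ii), second-best upper bound.* Fix $q\in(0,1)$ with $F(q)>0$, and put $\alpha:=\min\{1,\ p\rho_0(1-q)/q\}$. In states with $n<n^*$ and $p_n\le q$, send a special message with probability $\alpha$. After news, send the same message with the probability that makes its posterior exactly $q$. This is feasible, because it requires a mass of at most $\alpha q/(1-q)\le p\rho_0$ of histories with news. In all other cases, disclose the designer's belief.

When the product is bad, each special message produces a trial with probability $F(q)$. So at most $n^*/F(q)$ such messages are sent in expectation. A fraction $1-q$ of all special messages is sent when the product is bad. They therefore contribute regret at most
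$$(1-p)\,n^*\,\frac{D(q)}{(1-q)F(q)} .$$

Since $D(1)=0$ and $D(p_n)\le p_n$, the other messages contribute at most $pU$, with $U$ as in Lemma 4. In each state $n<n^*$, a trial occurs with probability at least $\alpha F(q)$. Hence $U\le1/(\alpha\lambda F(q))+1$, which does not depend on $\delta$. Choosing $q$ to approach the infimum $\kappa$ gives the upper bound.

Finally, any admissible $q$ satisfies $q\ge\underline c$. Since $F(q)\le1$,
$$\frac{D(q)}{(1-q)F(q)}-\underline c\ \ge\ \mathbb E\big[(c-\underline c)\mathbf 1\{c\le q\}\big]+\underline c\,\mathbb E\big[(1-c)\mathbf 1\{c>q\}\big]\ \ge\ \mathbb E\min\{c-\underline c,\ \underline c(1-c)\}.$$
The last expression is positive when $F$ is nondegenerate and $\underline c>0$. ∎
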